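\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{Partial Layer Training with Rarely Changing Masks: Exact Convergence at the Optimal Rate with the Fewest Reassignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial layer training lets a weak device join Federated Learning (FL) by training only a fraction of the model. The convergence theorem of FedPLT states that fixed client masks reach the global optimum at rate $\mathcal O(1/T)$, under a bounded-gradient assumption and a masked-alignment assumption. We remove both assumptions and determine how often the masks must then change. The cost is counted in rotations, where one rotation unfreezes every frozen sub-layer of every client once. For smooth, strongly convex and arbitrarily heterogeneous objectives, we give a scheme that keeps the per-round budgets of FedPLT and attains mean squared error $(1+o(1))\sigma^2/(\mu^2 rK\tau T)$, with $K$ equally weighted clients, training ratio $r\in\{\frac12,\frac13,\dots\}$ and $\tau$ mini-batches per round. The constant is optimal. We prove that $\Theta(\ln T)$ rotations are necessary and sufficient for a dimension-free $\mathcal O(1/T)$ rate, and that the sharp count for many clients is $\ln T/\ln K$. With a fixed budget of $\Rot$ rotations, where $\Rot$ is zero or not an integer, the optimal error floor is $\Theta(K^{-\lfloor\Rot\rfloor-1})$. If the Hessians are Lipschitz and the dimension is moderate, the sharp count drops to $\log_2\ln T$.
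\end{abstract}

\section{Introduction}

Federated learning \cite{FedAvg} trains one model on data that remain on the clients. Many clients can afford neither a full backward pass nor a full upload. Partial parameter training serves such clients by evaluating the whole model while differentiating and transmitting only part of it.

FedPLT, due to Dabaja and El-Azouzi \cite{FedPLT}, cuts the model into sub-layers and gives each client one set of them for the entire run. Let $D^T=\E\|W^T-W^*\|^2$ be the error after $T$ rounds. The main theorem of \cite{FedPLT} unrolls the recursion
\begin{equation}\label{eq:source}
D^{t+1}\le(1-z\eta^t)D^t+(\eta^t)^2B,\qquad z=\mu\underline\rho,\qquad B\ge2\tau^2(G^2+\sigma^2),
\end{equation}
and its corollary is an $\mathcal O(1/T)$ rate with constant at least $B/z^2$. Here $G$ bounds the global gradient, and $\underline\rho$ measures the alignment between masked and full gradients. The bound worsens with the local work $\tau$ and gains nothing from more clients. Moreover, the assumptions defining $G$ and $\underline\rho$ cannot hold globally, and imposing them only along the iterates does not give convergence (Section~\ref{sec:prelim}).

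Drawing new masks in every round does give exact convergence, but it abandons the fixed assignments on which FedPLT is built. We ask how close to fixed the masks can stay if the $\mathcal O(1/T)$ rate is to hold under the four standard assumptions alone.

\noindent The paper makes the following contributions.
\begin{itemize}
\item We prove finite-horizon bounds without bounded gradients, alignment or any similarity between clients (Theorem~\ref{thm:upper}). They give exact convergence with linear speedup in $K$ and $\tau$. The leading constant is optimal when every $1/r_k$ is an integer, and within a factor of two otherwise.
\item We prove a lower bound that charges only for mask changes (Theorem~\ref{thm:lower}). It covers all randomized and adaptive schemes, even with exact gradients and unlimited communication.
\item These bounds match. Each completed rotation divides the optimal error floor by a factor of order $K$, and an incomplete rotation changes only the constant (Corollary~\ref{cor:stairs}). For many clients, the $\mathcal O(1/T)$ rate therefore costs $\ln T/\ln K$ rotations to leading order (Corollary~\ref{cor:count}).
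\item For Lipschitz Hessians, the corresponding count is $\log_2\ln T$ for every number of clients (Theorem~\ref{thm:hessian}).
\end{itemize}
The upper bounds concern a modified scheme. The lower bound shows that some modification of FedPLT is unavoidable.

\section{Related Work}

Earlier analyses can be grouped by how the masks evolve.
\begin{enumerate}
\item \textbf{Fixed masks:} FedPMT \cite{FedPMT} and FedPLT \cite{FedPLT} report $\mathcal O(1/T)$ rates for strongly convex objectives. Theorem~\ref{thm:lower} shows that, for fixed masks, no such rate follows from smoothness, strong convexity and bounded variance alone. Yoon, Choudhury and Loizou \cite{Yoon} analyze local SGD with fixed disjoint blocks, but their target is an equilibrium of a game.
\item \textbf{Changing masks:} The sub-model bounds of \cite{Zhou,Deng,Ma} contain a residual term that does not vanish with $T$. Mishchenko, Hanzely and Richt\'arik \cite{MHR} obtain exact convergence from independently sampled blocks and variance reduction. They redraw the blocks at every iteration, which costs $\Theta(T)$ rotations.
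\end{enumerate}

Our upper bounds use known ingredients. Logarithmically many large-batch steps are known to give linear speedup \cite{YuJin}, and the analysis of Phase~2 below is standard. Phase~1 uses the correction of SVRG \cite{SVRG}. Hannah, Liu, O'Connor and Yin \cite{Hannah} showed that one SVRG epoch can reduce the error by a factor that grows with the number of summands. We obtain such a reduction from clients that are each used once, so that the inner loop can run on masks drawn in advance.

The main new element is the lower bound. Finite-sum lower bounds \cite{Hannah,WS} charge for every oracle call, and lower bounds for data partitioned by features \cite{CLZ} charge for communication. Neither is charged here, since a client may query its current sub-layers and communicate in all $T$ rounds. Our proof borrows the comparison with a truncated oracle from \cite{WS}. Nested multiscale constructions were used earlier for batched optimization \cite{DRY}. We know of no earlier matching bounds on the number of mask changes.

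\section{Background and Preliminary Analysis}

\subsection{Federated Objective}

There are $K$ clients with objectives $F_k$ and weights $c_k>0$ that sum to one. The target is the minimizer $W^*$ of $F=\sum_kc_kF_k$. Given an initial model $W^0$, we write
\[
D^0=\|W^0-W^*\|^2,\qquad \zeta^2=\sum_kc_k\|\nabla F_k(W^*)\|^2,\qquad \bar c=K\max_kc_k .
\]
The quantity $\zeta$ is always finite, and we do not require it to be small.

\subsection{Formalizing Mask Changes}

The model $W=(W_1,\dots,W_H)$ consists of $H$ sub-layers $W_h\in\R^p$, so its dimension is $d=Hp$. For layers of unequal size, one may cut each layer into $H$ equal slices and let $W_h$ collect the $h$-th slices. Client $k$ can train $H_k\ge1$ sub-layers at a time. Put
\[
r_k=\frac{H_k}{H},\qquad r=\min_kr_k,\qquad \bar r=\frac1K\sum_kr_k,\qquad b_k=\lceil1/r_k\rceil,\qquad b=\lceil1/r\rceil .
\]
We assume $\bar r<1$, so that some client has a frozen sub-layer.

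A \emph{scheme} runs for $T$ rounds. At the start of round $t$, it assigns a set $\mathcal A_k^t$ of $H_k$ sub-layers to each client $k$. The client then queries $\tau$ points in succession. For each point $W$, it receives the components in $\mathcal A_k^t$ of a stochastic gradient $g_k(W;\xi)$, computed on a fresh independent mini-batch $\xi$. The assignments, the queries and the output $W^T$ may depend on internal randomness and on all earlier answers to all clients. The scheme knows the problem constants and has no other access to the objectives.

An \emph{activation} is a triple $(k,h,t)$ with $t\ge1$ and $h\in\mathcal A_k^t\setminus\mathcal A_k^{t-1}$. Showing every sub-layer to every client requires
\[
N=\sum_k(H-H_k)=KH(1-\bar r)
\]
activations. A scheme \emph{uses at most $\Rot$ rotations} if it makes at most $\Rot N$ activations, whatever answers it receives. Schemes with fixed masks, such as FedPLT, have $\Rot=0$.

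\subsection{The Two Additional Assumptions of FedPLT}\label{sec:prelim}

Besides Assumptions 1--4 of Section~\ref{sec:conv}, the analysis in \cite{FedPLT} assumes that $\|\nabla F\|\le G$ on $\R^d$ and that
\[
\rho_k(W)=\frac{\langle m_k\odot\nabla F_k(W),\,W-W^*\rangle}{\langle\nabla F_k(W),\,W-W^*\rangle}>0,
\]
where $m_k$ is the binary mask of client $k$. The first condition is incompatible with strong convexity, as is well known \cite{KMR}. The second cannot hold everywhere if client $k$ has a frozen coordinate. Indeed, far from $W^*$ along that coordinate, the numerator is zero and the denominator is positive.

It is also not enough to impose the two conditions along the iterates. Take two equally weighted clients, exact gradients, $\tau=1$, masks $m_1=(1,1)$ and $m_2=(1,0)$, and
\[
F_k(W)=\frac12W^\top\begin{pmatrix}1&-1\\-1&2\end{pmatrix}W+(-1)^k(W_1+W_2).
\]
Then $W^*=0$. At $W^0=(1,1)$, the gradients are $(-1,0)$ and $(1,2)$, so $\rho_1=1$ and $\rho_2=1/3$. The masked gradients $(-1,0)$ and $(1,0)$ cancel. Hence FedPLT never moves, and $D^t=2$ for all $t$ and all step sizes. The gap in the derivation of \eqref{eq:source} is in Step~4.2 of \cite[Appendix~B]{FedPLT}, where $\rho_k$ is replaced by $\underline\rho$ in front of a factor that can be negative.

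\section{Partial Layer Training with Rare Rotations}

Let $L$ and $\mu$ be the smoothness and strong convexity constants, and let $\kappa=L/\mu$. In the scheme below, a client evaluates its $\tau$ masked gradients at the broadcast model and uploads their average.

\subsection{Sweeps}

The routine $\textsc{Sweep}(X,\ell)$, with $\ell\ge b$, holds the model at $X$ for $\ell$ rounds. Client $k$ partitions the sub-layers into $b_k$ groups of size at most $H_k$, the first being its current assignment. It spends $\lfloor\ell/b_k\rfloor$ rounds on each group, padding a short group with sub-layers that are already active. Concatenating the averages from the groups gives an estimate $v_k$ of $\nabla F_k(X)$. A sweep costs exactly one rotation.

\subsection{Panel Passes}

The routine $\textsc{Pass}(X,\{v_k\},\ell)$ uses a panel of at most $n$ clients, where the real parameter $n$ satisfies
\begin{equation}\label{eq:n}
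1200\,\bar c\kappa^2/r\le n\le K/(2\bar c).
\end{equation}
Define
\[
\nu=\frac{rn}{\bar c\kappa^2},\qquad \theta=1-\frac1{16\bar c\kappa},\qquad I=\lceil16\bar c\kappa\ln\nu\rceil,\qquad s_i=b+\Big\lfloor\frac{n\,\theta^{(I-i)/2}}{64\bar c\kappa}\Big\rfloor .
\]
The server draws disjoint cohorts $\mathcal C_1,\dots,\mathcal C_I$ of sizes $s_1,\dots,s_I$ uniformly at random. Each member $k$ receives an independent, uniformly random set of $H_k$ sub-layers, with mask $m_k$. In the first pass of a run, these sets are the initial assignments and cost no activation.

Starting from $Y^0=X$, cohort $\mathcal C_i$ works at $Y^{i-1}$ for $\ell$ rounds. Each member returns $m_k\odot\hat g_k$, where $\hat g_k$ is the average of its $\tau\ell$ stochastic gradients. The server sets
\begin{equation}\label{eq:pass}
Y^i=Y^{i-1}-\frac{g^i}{4\bar cL},\qquad
g^i=\sum_{k=1}^Kc_kv_k+\frac1{s_i}\sum_{k\in\mathcal C_i}\frac{Kc_k}{r_k}\,m_k\odot(\hat g_k-v_k),
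\end{equation}
and the pass returns $Y^I$. Each mask enters only one update, so it is independent of the point at which it is used. This independence takes the place of the alignment assumption.

\subsection{The Complete Scheme}

Algorithm~\ref{alg} combines the two routines. Phase~1 reduces the error with as few rotations as possible, and Phase~2 averages out the noise. Either phase can be run alone, and only Phase~1 requires \eqref{eq:n}. Leftover rounds are idle.

\begin{algorithm}[h]
\caption{Partial Layer Training with Rare Rotations}\label{alg}
\begin{algorithmic}[1]
\STATE $X\leftarrow W^0$
\STATE \textbf{Phase 1} (parameters $m,n$; $T_1$ rounds): $\ell\leftarrow\lfloor T_1/((m+1)(I+b))\rfloor$
\STATE $X\leftarrow\textsc{Pass}(X,\{0\},\ell)$
\FOR{$j=1,\dots,m$}
\STATE $\{v_k\}\leftarrow\textsc{Sweep}(X,b\ell)$;\quad $X\leftarrow\textsc{Pass}(X,\{v_k\},\ell)$
\ENDFOR
\STATE \textbf{Phase 2} (parameters $J_1,J_2$; $T_2$ rounds): $\ell\leftarrow\lfloor T_2/(J_1+J_2)\rfloor$
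\FOR{$j=1,\dots,J_1+J_2$}
\STATE $\{v_k\}\leftarrow\textsc{Sweep}(X,\ell)$;\quad $X\leftarrow X-\big(L+\mu\max\{0,j-J_1\}\big)^{-1}\sum_kc_kv_k$
\ENDFOR
\STATE \textbf{Output:} $W^T=X$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We keep only the first four assumptions of \cite{FedPLT}.
\begin{itemize}
\item \textbf{Assumption 1 (Smoothness):} Every $\nabla F_k$ is $L$-Lipschitz.
\item \textbf{Assumption 2 (Strong Convexity):} Every $F_k$ is $\mu$-strongly convex.
\item \textbf{Assumption 3 (Unbiasedness):} $\E_\xi\,g_k(W;\xi)=\nabla F_k(W)$ for all $k$ and $W$.
\item \textbf{Assumption 4 (Bounded Variance):} $\E_\xi\|g_k(W;\xi)-\nabla F_k(W)\|^2\le\sigma^2$ for all $k$ and $W$.
\end{itemize}
They are in force in all statements below. The bounds involve
\[
\Delta^0=D^0+\frac{\zeta^2}{L^2},\qquad
q=\frac{600}{\nu}=\frac{600\,\bar c\kappa^2}{rn},\qquad
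\Sigma=\frac{\sigma^2}{\mu^2\tau}\sum_kc_k^2\lceil1/r_k\rceil .
\]
Condition \eqref{eq:n} gives $q\le1/2$. We have not optimized the numerical constants of Phase~1.

\begin{proposition}[One-pass recursive bound]\label{prop:pass}
Assume \eqref{eq:n}. Fix $X$ and $v_1,\dots,v_K$, and let $\mathcal V=\sum_kc_k\|v_k-\nabla F_k(W^*)\|^2$. The output of $\textsc{Pass}(X,\{v_k\},\ell)$ satisfies
\[
\E\|Y^I-W^*\|^2\le\frac1\nu\left[\|X-W^*\|^2+\frac{530}{L^2}\Big(\mathcal V+\frac{\sigma^2}{\tau\ell}\Big)\right].
\]
\end{proposition}

After a sweep at $X$, the mean of $\mathcal V$ is at most $L^2\|X-W^*\|^2$ plus a noise term. A sweep followed by a pass therefore multiplies the error by at most $q$, up to noise.

\begin{theorem}[Finite-horizon convergence bounds]\label{thm:upper}
\mbox{}
\begin{enumerate}
\item[(a)] Assume \eqref{eq:n}, and let $m\ge0$ and $T\ge(m+1)(I+b)$. Phase~1, run for $T$ rounds, uses at most $m\big(1+\frac{n}{2K(1-\bar r)}\big)$ rotations and satisfies
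\[
D^T\le q^{m+1}\Delta^0+\frac{8q(m+1)(I+b)\,\sigma^2}{L^2\tau T}.
\]
\item[(b)] For any system, let $J_1,J_2\ge0$, $J=J_1+J_2\ge1$ and $T>J(b+1)$. Phase~2, run for $T$ rounds, uses $J$ rotations and satisfies
\[
D^T\le e^{-2J_1/\kappa}D^0+\frac{J}{\kappa+J_2}\cdot\frac{\Sigma}{T-J(b+1)} .
\]
\end{enumerate}
\end{theorem}

For example, $J_1=J_2=\lceil\kappa\ln T\rceil$ gives $D^T\le D^0/T^2+4\Sigma/T$ whenever $T\ge2J(b+1)$. In the following two consequences, asymptotic notation refers to $T\to\infty$. It is uniform over the dimension and over all objectives with given $\mu,L,\sigma$ and bounded $\Delta^0$.

\begin{corollary}[Fixed masks]\label{cor:static}
Let $c_k=1/K$ and $K\ge2400\kappa^2/r$. Phase~1 with $m=0$ and $n=K/2$ never changes a mask, and
\[
D^T\le\frac{1200}{rK}\Big(\kappa^2D^0+\frac{\zeta^2}{\mu^2}\Big)+\mathcal O(1/T).
\]
\end{corollary}

\begin{corollary}[Exact convergence]\label{cor:exact}
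In every system, the bound
\[
D^T\le\frac{\Sigma+o(1)}{T}
\]
is attained with $(\kappa/2+o(1))\ln T$ rotations. Under \eqref{eq:n}, it is also attained with
$\big(1+\frac{n}{2K(1-\bar r)}+o(1)\big)\frac{\ln T}{\ln(1/q)}$ rotations.
\end{corollary}

For equal weights and a common ratio $r$ with $1/r$ an integer, $\Sigma=\sigma^2/(\mu^2rK\tau)$. The corresponding constant in \cite{FedPLT} is at least $2\tau^2(G^2+\sigma^2)/(\mu\underline\rho)^2$. The proofs for this section are in Appendix~\ref{app:upper}.

\section{The Optimal Number of Rotations}

\subsection{Lower Bounds}

Fix $\Delta>0$. An \emph{instance} is a collection of objectives and gradient oracles that satisfies Assumptions 1--4 and $\Delta^0\le\Delta$.

\begin{theorem}[Lower bounds for all schemes]\label{thm:lower}
\mbox{}
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0>0$ with the following property. Let $c_k=1/K$, $\kappa\ge5$ and $\phi\in(0,1]$. Let $m\ge0$ be an integer, and let $p\ge2\ln\big(6KH(\tau T+m+1)\big)$. For every scheme that uses at most $(1-\phi)(m+1)$ rotations, some instance with exact gradients has
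\[
D^T\ge\Delta\Big(\frac{c_0\,\phi\,(1-\bar r)}{K}\Big)^{m+1}.
\]
\item[(b)] Let $\sigma>0$, $p=1$, and let the weights be arbitrary. There is a constant $C$, independent of $T$, such that every scheme, with any number of rotations, has on some instance
\[
D^T\ge\frac{\sigma^2}{\mu^2}\sum_k\frac{c_k^2}{r_k\tau T+C}.
\]
\end{enumerate}
\end{theorem}

By part (b), the constant $\Sigma$ cannot be improved when all $1/r_k$ are integers, and it is always within a factor of two of the optimum.

In part (a), the minimizer lies in a chain of nested balls. The center of each ball is determined by vectors attached to the previous ball, one for each pair of a client and a sub-layer. A scheme must read almost all of these vectors to find the next ball, and it can read them only after it has found the current one. Each ball thus costs almost one rotation.

\subsection{Matching Bounds}

Define the dimension-free minimax error
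\[
\mathcal D(T,\Rot)=\sup_{p\ge1}\ \inf_{\substack{\text{schemes using at}\\ \text{most $\Rot$ rotations}}}\ \sup_{\text{instances}}D^T .
\]
It is nonincreasing in $T$. In this subsection, $c_k=1/K$ and $\kappa\ge5$.

\begin{corollary}[Error floor under a fixed budget]\label{cor:stairs}
Let $\Rot$ be zero or a positive non-integer. Let $K\to\infty$ with $\Rot$ and $\kappa$ fixed, and with $r$ and $1-\bar r$ bounded away from zero. Then
\[
\lim_{T\to\infty}\mathcal D(T,\Rot)=\Theta\big(\Delta\,K^{-\lfloor\Rot\rfloor-1}\big).
\]
\end{corollary}

\begin{corollary}[Rotations needed for the $\mathcal O(1/T)$ rate]\label{cor:count}
Let $a^*$ be the infimum of all $a\ge0$ such that $\mathcal D(T,a\ln T)=\mathcal O(1/T)$. Then $0<a^*\le\kappa/2$ for every $K$. If $K\to\infty$ and $\kappa/(r(1-\bar r))=K^{o(1)}$, then
\[
a^*=\frac{1+o(1)}{\ln K}.
\]
\end{corollary}

\subsection{Extension to Lipschitz Hessians}

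A client with a fixed mask can estimate rows of its Hessian by finite differences. For smoother losses, such as regularized logistic regression with bounded features, this reduces the count exponentially.

\begin{theorem}[Lipschitz Hessians]\label{thm:hessian}
Fix the system and $M>0$. Let $T\to\infty$ with $3\ln T\le p\le T^{1/10}$, and consider the instances in which every $\nabla^2F_k$ is $M$-Lipschitz in operator norm. Some scheme attains $D^T\le(\Sigma+o(1))/T$ on this class with $\log_2\ln T+\mathcal O(1)$ rotations. If $c_k=1/K$ and $\kappa\ge5$, every scheme with worst-case error $\mathcal O(1/T)$ on this class needs $(1-o(1))\log_2\ln T$ rotations.
\end{theorem}

The proofs for this section are in Appendices~\ref{app:lower} and~\ref{app:hessian}.

\section{Efficiency Analysis}

In each round of Algorithm~\ref{alg}, a working client downloads at most one model, computes $\tau$ masked gradients and uploads at most $r_kd$ numbers. These are the budgets of FedPLT with training ratio $r_k$. Clients keep no optimization state. In Phase~1, the server stores the vectors $v_k$, and only one cohort works at a time during a pass. In Corollary~\ref{cor:exact}, Phase~1 occupies a vanishing fraction of the rounds, so this idling does not affect the leading constant. The scheme of Theorem~\ref{thm:hessian} also stores a $d\times d$ matrix at the server.

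\section{Conclusion}

The exact $\mathcal O(1/T)$ convergence stated for FedPLT can be obtained from the four standard assumptions, with linear speedup and unchanged per-round budgets. Fixed masks cannot achieve it, and the least number of rotations that can is logarithmic in $T$, or doubly logarithmic for Lipschitz Hessians.

Some cases remain open. When $\Rot$ is a positive integer, our bounds place the floor only between the orders $K^{-\Rot-1}$ and $K^{-\Rot}$. We do not determine $a^*$ sharply when $\kappa/r$ is polynomially large in $K$. Finally, the rotation lower bounds assume equal weights, masks made of whole sub-layers, and access to gradients only. They do not cover schemes that use loss values.

\appendices

\section{Proofs of the Convergence Bounds}\label{app:upper}

\subsection{Preliminaries}

We use two standard facts about an $L$-smooth and $\mu$-strongly convex function $f$ \cite{Nesterov}. First,
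$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$.
Second, the map $x\mapsto x-\gamma\nabla f(x)$ is $(1-\gamma\mu)$-Lipschitz for $0<\gamma\le1/L$.

All queries of a sweep are made at the same point $X$, where the noise variances of the sub-layers sum to at most $\sigma^2$. Given the past, the outputs of $\textsc{Sweep}(X,\ell)$ are therefore independent, and
\begin{equation}\label{eq:sweep}
\E v_k=\nabla F_k(X),\qquad \E\|v_k-\nabla F_k(X)\|^2\le\frac{\sigma^2}{\tau\lfloor\ell/b_k\rfloor}.
\end{equation}

Write $\avg_U$ for the uniform average over $k\in U$. Let $(Z_k)_{k\in U}$ be independent random vectors, and let $\mathcal C$ be an independent uniform subset of $U$ of size $s$. Then
\begin{equation}\label{eq:wor}
\E\big\|\avg_{\mathcal C}Z_k-\avg_U\E Z_k\big\|^2\le\frac1s\avg_U\E\|Z_k\|^2 .
\end{equation}
To see this, expand the square. Two distinct draws have covariance $-(|U|-1)^{-1}\avg_U\|\E Z_k-\avg_U\E Z_k\|^2\le0$.

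\subsection{Proof of Proposition~\ref{prop:pass}}

\paragraph*{Step 1: Size of the panel}
We have $\sum_{j\ge0}\theta^{j/2}\le2/(1-\theta)=32\bar c\kappa$. Since $\nu\ge1200$,
\[
Ib\le17\bar c\kappa\ln\nu\cdot\frac2r=\frac{34\,n\ln\nu}{\kappa\nu}\le\frac n2 .
\]
Hence $\sum_is_i\le n$. We also have $rs_i\ge1$ and $s_i\ge n\theta^{(I-i)/2}/(64\bar c\kappa)$.

\paragraph*{Step 2: Moments of one update}
Fix $i$. Condition on the first $i-1$ cohorts, their masks and their mini-batches, and write $\E_i$ for the conditional expectation. Let $U$ be the set of clients outside these cohorts. By \eqref{eq:n}, $|U|\ge K/2$ and $\sum_{k\in U}c_k\ge1/2$. The cohort $\mathcal C_i$ is a uniform subset of $U$, and its masks are still independent and uniform. Put $y=Y^{i-1}-W^*$ and
\[
a_k=Kc_k\big(\nabla F_k(Y^{i-1})-\nabla F_k(W^*)\big),\qquad
\delta_k=Kc_k\big(\nabla F_k(W^*)-v_k\big),\qquad
S=\avg_U\langle a_k,y\rangle .
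\]
Strong convexity, the first standard fact, and $Kc_k\le\bar c$ give
\begin{equation}\label{eq:avgs}
S\ge\frac\mu2\|y\|^2,\qquad \avg_U\|a_k\|^2\le\bar cLS,\qquad \avg_U\|\delta_k\|^2\le2\bar c\,\mathcal V,\qquad \avg_U(Kc_k)^2\le2\bar c .
\end{equation}
Since $\nabla F(W^*)=0$, we have $\sum_kc_kv_k=-\frac1K\sum_k\delta_k$. Each sub-layer belongs to the mask of client $k$ with probability $r_k$. Therefore
\[
\E_ig^i=\avg_Ua_k+\beta,\qquad \beta=\avg_U\delta_k-\frac1K\sum_{k=1}^K\delta_k .
\]
The mask $m_k$ is independent of $\hat g_k$. Thus the term of client $k$ in the second sum of \eqref{eq:pass} has second moment at most
$r^{-1}\big(\|a_k+\delta_k\|^2+(Kc_k)^2\sigma^2/(\tau\ell)\big)$.
Let $\mathcal V'=\mathcal V+\sigma^2/(\tau\ell)$. By \eqref{eq:wor}, \eqref{eq:avgs} and $rs_i\ge1$,
\[
\E_i\|g^i\|^2\le2\bar cLS+2\|\beta\|^2+\frac{2\bar cLS+4\bar c\,\mathcal V'}{rs_i}
\le4\bar cLS+2\|\beta\|^2+\frac{4\bar c\,\mathcal V'}{rs_i}.
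\]

\paragraph*{Step 3: One-step recursion}
Let $\gamma=1/(4\bar cL)$, so that $\theta=1-\gamma\mu/4$ and $2\gamma\le1/(2\mu)$. We expand the square and then use $2|\langle\beta,y\rangle|\le\frac\mu4\|y\|^2+\frac4\mu\|\beta\|^2$:
\begin{align*}
\E_i\|Y^i-W^*\|^2
&\le\|y\|^2-\gamma S-2\gamma\langle\beta,y\rangle+2\gamma^2\|\beta\|^2+\frac{\gamma\mathcal V'}{Lrs_i}\\
&\le\theta\|y\|^2+\frac{9\gamma}{2\mu}\|\beta\|^2+\frac{\gamma\mathcal V'}{Lrs_i}.
\end{align*}
The vectors $\delta_k$ do not depend on the randomness of the pass, and $U$ is a uniform set of a fixed size at least $K/2$. Hence \eqref{eq:wor} gives $\E\|\beta\|^2\le2\bar c\,\mathcal V/K\le\mathcal V/n$.

\paragraph*{Step 4: Unrolling}
We have $\theta^I\le1/\nu$. The terms containing $\beta$ contribute at most
\[
\frac4{\gamma\mu}\cdot\frac{9\gamma}{2\mu}\cdot\frac{\mathcal V}{n}=\frac{18\mathcal V}{\mu^2n}\le\frac{18\mathcal V}{\nu L^2}.
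\]
By Step 1, the remaining terms contribute at most
\[
\frac{\gamma\mathcal V'}{Lr}\sum_{i=1}^I\frac{\theta^{I-i}}{s_i}
\le\frac{\gamma\mathcal V'}{Lr}\cdot\frac{64\bar c\kappa}{n}\cdot32\bar c\kappa=\frac{512\mathcal V'}{\nu L^2}.
\]
Adding the three contributions proves the proposition. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph*{Part (a)}
The $m+1$ passes and $m$ sweeps take at most $(m+1)(I+b)\ell\le T$ rounds. Redrawing one assignment costs at most $\min\{H_k,H-H_k\}\le H/2$ activations. The total is thus at most $m(N+nH/2)$ activations, as claimed.

Let $E_j$ be the mean squared error after pass $j$, for $j=0,\dots,m$, and let $\epsilon=\sigma^2/(L^2\tau\ell)$. In pass $0$ we have $\mathcal V=\zeta^2$, so Proposition~\ref{prop:pass} gives $E_0\le q\Delta^0+q\epsilon$. In pass $j\ge1$, \eqref{eq:sweep} gives $\E\mathcal V\le L^2(E_{j-1}+\epsilon)$. This pass uses fresh cohorts and masks, so the proposition applies conditionally on its input. It yields
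\[
E_j\le\frac{531E_{j-1}+1060\,\epsilon}{\nu}\le qE_{j-1}+2q\epsilon .
\]
Since $q\le1/2$, we get $E_m\le q^{m+1}\Delta^0+4q\epsilon$. The claim follows from $\ell\ge T/(2(m+1)(I+b))$.

\paragraph*{Part (b)}
Let $V=\Sigma/(\ell-b)$, which is at most $J\Sigma/(T-J(b+1))$. By \eqref{eq:sweep} and $\lfloor\ell/b_k\rfloor\ge(\ell-b)/b_k$, the vector $\sum_kc_kv_k$ is unbiased for $\nabla F(X)$ and has variance at most $\mu^2V$. Let $\gamma_j$ be the $j$-th step size and $E_j$ the error after that step. Then
\[
E_j\le(1-\gamma_j\mu)^2E_{j-1}+(\gamma_j\mu)^2V .
\]
For $j\le J_1$ we have $\gamma_j\mu=1/\kappa$, so $E_{J_1}\le e^{-2J_1/\kappa}D^0+V/\kappa$. For $j=J_1+i$ with $i\ge1$, the recursion reads
$(\kappa+i)^2E_j\le(\kappa+i-1)^2E_{j-1}+V$. Telescoping gives
\[
E_J\le\frac{\kappa^2E_{J_1}+J_2V}{(\kappa+J_2)^2}\le e^{-2J_1/\kappa}D^0+\frac{V}{\kappa+J_2}.
\]
\hfill$\blacksquare$

\subsection{Proofs of Corollaries~\ref{cor:static} and~\ref{cor:exact}}

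Corollary~\ref{cor:static} follows by substitution in part (a).

For Corollary~\ref{cor:exact}, spend $\lfloor T/\ln T\rfloor$ rounds on a warm-up. In a general system, the warm-up is Phase~2 with $J_1=\lceil\frac\kappa2\ln T\rceil$ and $J_2=0$. Under \eqref{eq:n}, it can instead be Phase~1 with $m=\lceil\ln T/\ln(1/q)\rceil$. In both cases, Theorem~\ref{thm:upper} bounds the resulting error by $\mathcal O((\ln T)^2/T)$.

Spend the remaining rounds on Phase~2 with $J_1=\lceil(\ln T)^{1/4}\rceil$ and $J_2=\lceil(\ln T)^{1/2}\rceil$. This adds $o(\ln T)$ rotations. We have $e^{-2J_1/\kappa}(\ln T)^2\to0$ and $J/(\kappa+J_2)\to1$. Part (b), applied conditionally on the warm-up, gives $D^T\le(\Sigma+o(1))/T$. \hfill$\blacksquare$

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

After translating the model and rescaling the objectives, we may take $W^0=0$ and $\mu=1$. For a standard Gaussian $Z\in\R^p$ and any $v\in\R^p$, Chernoff's method gives
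\begin{align}
\Pr(\|Z\|^2>4p)&\le(4e^{-3})^{p/2}\le e^{-p/2},\label{eq:large}\\
\Pr(\|Z+v\|^2\le p/9)&\le e^{4p/9}\,\E e^{-4\|Z+v\|^2}\le e^{4p/9}3^{-p}\le e^{-p/2}.\label{eq:small}
\end{align}

\paragraph*{Step 1: A random family of objectives}
Let $H'\in[H,2H)$ be a power of two. Let $O$ be the leading $H\times H$ block of the symmetric Sylvester--Hadamard matrix of order $H'$, divided by $\sqrt{H'}$. Then $\|O\|\le1$. The matrix $\Omega=(3\,\mathrm{Id}+O)/8$ has spectrum in $[\frac14,\frac12]$, and all its entries satisfy
\begin{equation}\label{eq:mix}
\Omega_{hh'}^2\ge\frac1{128H}.
\end{equation}
Put $A=\Omega^{-1}\otimes\mathrm{Id}_p$. Its spectrum lies in $[2,4]$.

Fix a smooth function $\psi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[1,\infty)$. For $u\in\R^p$, let
$\varphi_u(w)=\langle u,w\rangle\psi(\|w\|^2)$.
On the unit ball, the derivatives of $\|w\|^2$ have operator norm at most $2$. By the chain and product rules, the second and third derivatives of $\varphi_u$ have operator norm at most $C_0\|u\|$, for an absolute constant $C_0\ge4$. Set $\alpha=1/(2C_0)\le1/8$.

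We allow arbitrary amplitudes $\alpha_0,\dots,\alpha_m\in(0,\alpha]$, because Appendix~\ref{app:hessian} needs them. Define the radii by
\[
\rho_0=\sqrt{\Delta/H},\qquad \rho_{i+1}=\omega\alpha_i\rho_i,\qquad \omega^2=\frac{\phi(1-\bar r)}{1152K}.
\]
For each level $i=0,\dots,m$ and each pair $(k,h)$, draw $u^i_{k,h}\sim\mathcal N(0,\mathrm{Id}_p/p)$ independently. Define the centers by $x^0=0$ and
\begin{equation}\label{eq:centers}
x_h^{i+1}=x_h^i+\alpha_i\rho_iz_h^i,\qquad z_h^i=\frac1K\sum_{k,h'}\Omega_{hh'}u^i_{k,h'} .
\end{equation}
The objectives are
\[
F_k(W)=\frac12W^\top AW-\sum_{i=0}^m\sum_{h=1}^H\alpha_i\rho_i^2\,\varphi_{u^i_{k,h}}\Big(\frac{W_h-x_h^i}{\rho_i}\Big).
\]
The component of $\nabla F_k(W)$ in sub-layer $h$ is
\begin{equation}\label{eq:oracle}
(AW)_h-\sum_{i=0}^m\alpha_i\rho_i\nabla\varphi_{u^i_{k,h}}\Big(\frac{W_h-x_h^i}{\rho_i}\Big).
\end{equation}

\paragraph*{Step 2: The objectives form an instance}
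Let $\mathcal G$ be the event that $\|u^i_{k,h}\|\le2$ and $\|z_h^i\|\le1$ for all indices. The rows of $\Omega$ have norm at most $1/2$, so $z_h^i$ is an isotropic Gaussian with coordinate variance at most $1/(4p)$. By \eqref{eq:large},
\[
\Pr(\mathcal G^c)\le(m+1)(K+1)He^{-p/2}.
\]
Let $\mathcal B_h^i$ be the closed ball with center $x_h^i$ and radius $\rho_i$. On $\mathcal G$, we have $\|x_h^{i+1}-x_h^i\|\le\rho_i/8$ and $\rho_{i+1}\le\rho_i/8$. Therefore
\begin{equation}\label{eq:nested}
\mathcal B_h^{i+1}\subseteq\{w:\|w-x_h^i\|\le\rho_i/4\}.
\end{equation}
The term of level $i$ vanishes outside $\mathcal B_h^i$ and is affine within distance $\rho_i/2$ of $x_h^i$. By \eqref{eq:nested}, at each point of each sub-layer at most one level has a nonzero second or third derivative. Its Hessian has norm at most $2\alpha_iC_0\le1$. Different sub-layers contribute different diagonal blocks, so the spectrum of $\nabla^2F_k$ lies in $[1,5]$. Assumptions 1 and 2 hold.

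By \eqref{eq:nested}, all levels are affine near $x^{m+1}$. Let $\bar u_h^i=\frac1K\sum_ku^i_{k,h}$. From \eqref{eq:centers}, $(Ax^{m+1})_h=\sum_i\alpha_i\rho_i\bar u_h^i$. At $W=x^{m+1}$, the expression \eqref{eq:oracle} thus equals
\[
\sum_i\alpha_i\rho_i(\bar u_h^i-u^i_{k,h}).
\]
These vectors average to zero over $k$, and each has norm at most $\frac12\sum_i\rho_i\le4\rho_0/7$. Consequently, on $\mathcal G$,
\begin{equation}\label{eq:opt}
W^*=x^{m+1},\qquad \|W_h^*-x_h^i\|\le\rho_i/4\quad(0\le i\le m+1),
\end{equation}
and $\Delta^0\le(\frac1{16}+\frac{16}{49})H\rho_0^2\le\Delta$.

\paragraph*{Step 3: A simulated run}
We run the scheme against a simulator that maintains a level $j$ and a set $\mathcal P$ of pairs $(k,h)$. Call a pair \emph{active} if $h$ is currently assigned to client $k$. Initially, $j=0$ and $\mathcal P$ is the set of active pairs.

Once the assignments of a new round are chosen, the simulator adds the active pairs to $\mathcal P$. If fewer than $\phi N$ pairs then lie outside $\mathcal P$, it increases $j$ by one and resets $\mathcal P$ to the active pairs. It answers the queries of the round by \eqref{eq:oracle}, with the sum restricted to $i\le j$.

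At the start and after each reset, exactly $N$ pairs lie outside $\mathcal P$. An activation lowers this number by at most one. Each increase of $j$ therefore consumes more than $(1-\phi)N$ new activations. The budget is $(1-\phi)(m+1)N$, so $j\le m$ throughout. Whenever a query or the output is chosen, at least $\phi N$ pairs lie outside $\mathcal P$.

\paragraph*{Step 4: The next ball is not found}
Call a vector $u^i_{k,h}$ \emph{revealed} if $i<j$, or if $i=j$ and $(k,h)\in\mathcal P$. The set of revealed vectors only grows. The centers $x^0,\dots,x^j$ depend only on levels below $j$, so every simulated answer is a function of revealed vectors and the query. The choice of which vectors to reveal next depends only on those already revealed and on the randomness of the scheme. By induction, given this information, the unrevealed vectors are still independent $\mathcal N(0,\mathrm{Id}_p/p)$.

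By \eqref{eq:mix} and \eqref{eq:centers}, each $x_h^{j+1}$ is then conditionally an isotropic Gaussian, with coordinate variance at least
\[
\frac{\alpha_j^2\rho_j^2}{K^2p}\cdot\frac{\phi N}{128H}=\frac{9\rho_{j+1}^2}{p}.
\]
A query or output $W$ is determined by the same information. By \eqref{eq:small}, $\Pr(W_h\in\mathcal B_h^{j+1})\le e^{-p/2}$ for each $h$.

Let $\mathcal G'$ be the event that, in the simulated run, no sub-layer of any query or of the output lies in the ball of the next level. A union bound gives $\Pr(\mathcal G'^c)\le(K\tau T+1)He^{-p/2}$. By the condition on $p$,
\[
\Pr(\mathcal G\cap\mathcal G')\ge1-3KH(\tau T+m+1)e^{-p/2}\ge\frac12 .
\]

\paragraph*{Step 5: Return to the true run}
On $\mathcal G\cap\mathcal G'$, the terms omitted by the simulator vanish at every query, by \eqref{eq:nested}. The true and simulated runs therefore coincide, by induction over the queries. Let $j$ be the final level. Then $W_h^T\notin\mathcal B_h^{j+1}$ for every $h$, and \eqref{eq:opt} gives $\|W_h^T-W_h^*\|\ge\frac34\rho_{j+1}\ge\frac34\rho_{m+1}$. Hence
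$\E\big[\mathbf 1_{\mathcal G}\|W^T-W^*\|^2\big]\ge\frac9{32}H\rho_{m+1}^2$.
Some realization in $\mathcal G$ is thus an instance with
\begin{equation}\label{eq:general}
D^T\ge\frac14H\rho_{m+1}^2 .
\end{equation}
With all $\alpha_i=\alpha$, the right side equals $\frac14\Delta(\alpha\omega)^{2(m+1)}$. This proves the claim with $c_0=\alpha^2/4608$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

We follow the proof of the van Trees inequality \cite{GL}. Let $W^0=0$ and
\[
F_k(W)=\frac\mu2\|W\|^2-\langle\lambda_k,W\rangle,\qquad g_k(W;\xi)=\mu W-\lambda_k-\xi,\qquad \xi\sim\mathcal N(0,\sigma^2\mathrm{Id}_H/H).
\]
Then $W^*=\sum_kc_k\lambda_k/\mu$. Draw the entries $\lambda_{k,h}$ independently from the density $f(x)=\epsilon^{-1}\cos^2(\pi x/(2\epsilon))$ on $[-\epsilon,\epsilon]$. Choose $\epsilon$ so small that $\Delta^0\le\Delta$ always holds. The Fisher information $\mathcal I_0$ of $f$ is finite.

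Each observed coordinate is equivalent to $\lambda_{k,h}$ plus fresh Gaussian noise. Let $n_{k,h}$ be the expected number of such observations, so that $\sum_hn_{k,h}\le H_k\tau T$. Let $S_{k,h}$ be the derivative in $\lambda_{k,h}$ of the joint log-density of the parameters and the observations. It equals $(f'/f)(\lambda_{k,h})$ plus $H/\sigma^2$ times the sum of the noises observed for this pair. Each observation is selected before its noise is drawn. Hence the variables $S_{k,h}$ are orthogonal, and $\E S_{k,h}^2=\mathcal I_0+Hn_{k,h}/\sigma^2$.

Integration by parts gives $\E[(W_h^T-W_h^*)S_{k,h}]=c_k/\mu$. We apply Bessel's inequality for each $h$, and then Jensen's inequality for each $k$:
\[
\E\|W^T-W^*\|^2\ge\sum_{k,h}\frac{c_k^2/\mu^2}{\mathcal I_0+Hn_{k,h}/\sigma^2}
\ge\frac{\sigma^2}{\mu^2}\sum_k\frac{c_k^2}{r_k\tau T+\mathcal I_0\sigma^2/H}.
\]
Some instance has error at least this average. \hfill$\blacksquare$

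\subsection{Proofs of Corollaries~\ref{cor:stairs} and~\ref{cor:count}}

For Corollary~\ref{cor:stairs}, let $m=\lfloor\Rot\rfloor$. The lower bound is Theorem~\ref{thm:lower}(a) with $\phi=1-\Rot/(m+1)$. Since $m=0$ or $\Rot>m$, there is a fixed $\epsilon\in(0,\frac12]$ with $m(1+\epsilon)\le\Rot$. The choice $n=\epsilon(1-\bar r)K$ satisfies \eqref{eq:n} for large $K$ and gives $q=\mathcal O(1/K)$. The upper bound follows from Theorem~\ref{thm:upper}(a) as $T\to\infty$.

For Corollary~\ref{cor:count}, suppose that $\mathcal D(T,a\ln T)=\mathcal O(1/T)$, and fix $\phi\in(0,1)$. Apply Theorem~\ref{thm:lower}(a) with $m=\lfloor a\ln T/(1-\phi)\rfloor$. Taking logarithms and letting $T\to\infty$ gives
\[
a^*\ge\frac{1-\phi}{\ln\big(K/(c_0\phi(1-\bar r))\big)}>0 .
\]
Corollary~\ref{cor:exact} gives $a^*\le\kappa/2$. In the stated limit, $\phi=1/\ln K$ makes the lower bound $(1-o(1))/\ln K$. The choice $n=(1-\bar r)K/\ln K$ eventually satisfies \eqref{eq:n} and has $\ln(1/q)=(1-o(1))\ln K$. Corollary~\ref{cor:exact} then gives $a^*\le(1+o(1))/\ln K$. \hfill$\blacksquare$

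\section{Proof of Theorem~\ref{thm:hessian}}\label{app:hessian}

Constants in this appendix may depend on the system and on $\mu,L,\sigma,M,\Delta,\phi$. They do not depend on $T$, $p$ or the instance. We take $T$ large.

\paragraph*{Step 1: One rotation estimates the Hessian}
An \emph{extended sweep} at $X$ lasts $\lfloor T/\ln T\rfloor$ rounds and uses the assignments of an ordinary sweep. The time spent on each group is divided evenly among $X$ and the $d$ points $X+T^{-1/5}e_i$, where the $e_i$ are the coordinate vectors. Each client obtains at least a constant times $T^{9/10}/\ln T$ samples of each partial derivative at each point.

We estimate every partial derivative by the median of means. From $s\ge C\ln(1/\delta)$ independent samples of variance $\varsigma^2$, this estimator has error at most $C\varsigma\sqrt{\ln(1/\delta)/s}$ with probability at least $1-\delta$, where $C$ is absolute and $\delta\le1/2$ \cite{LM}. Take $\delta=T^{-3}$. We will run $\mathcal O(\ln\ln T)$ extended sweeps, which form $o(T)$ estimates in total. With probability at least $1-T^{-2}$, every resulting estimate of $\nabla F$ has Euclidean error $\mathcal O(T^{-9/20}\ln T)\le T^{-2/5}$. We work on this event.

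Finite differences estimate each column of $\nabla^2F(X)$ within $(M/2+2)T^{-1/5}$. The Frobenius error is therefore $\mathcal O(\sqrt d\,T^{-1/5})=\mathcal O(T^{-3/20})$. Projecting onto the symmetric matrices with spectrum in $[\mu,L]$ does not increase this error. Call the result $\hat Q$.

\paragraph*{Step 2: Newton steps}
Let $y=X-W^*$, and let $\hat g$ be the estimate of $\nabla F(X)$. The step $X^+=X-\hat Q^{-1}\hat g$ satisfies
\begin{equation}\label{eq:newton}
X^+-W^*=\varepsilon-\hat Q^{-1}\big(\hat g-\nabla F(X)\big),\qquad
\|\varepsilon\|\le\frac M{2\mu}\|y\|^2+\mathcal O(T^{-3/20})\|y\|,
\end{equation}
where $\varepsilon=\hat Q^{-1}(\hat Qy-\nabla F(X))$. Put $w=2M\|y\|/\mu$. By Young's inequality, the next value of $w$ satisfies
\[
w^+\le w^2/2+\mathcal O(T^{-3/10})\le\max\{w^2,\mathcal O(T^{-3/10})\}.
\]
We begin with $\mathcal O(1)$ gradient steps of size $1/L$, each based on an extended sweep, which bring $w$ below $1/e$. Then $\lceil\log_2\ln T\rceil$ Newton steps give $\|y\|=\mathcal O(T^{-3/10})$. By \eqref{eq:newton}, one more step gives $\|y\|=\mathcal O(T^{-2/5})$.

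\paragraph*{Step 3: The final step}
We finish with the classical one-step correction. Obtain $\hat Q$ from one more extended sweep. Obtain $\hat g=\sum_kc_kv_k$ from an ordinary sweep over the remaining $(1-o(1))T$ rounds. In \eqref{eq:newton}, we now have $\|\varepsilon\|=\mathcal O(T^{-11/20})$. By \eqref{eq:sweep}, the other term has conditional mean zero and second moment at most $(1+o(1))\Sigma/T$.

Output the projection of $X^+$ onto the ball of radius $\sqrt\Delta$ around $W^0$. This ball contains $W^*$, so the projection does not increase the error, and the failure event of Step~1 contributes at most $4\Delta/T^2$. Hence $D^T\le(\Sigma+o(1))/T$, with $\log_2\ln T+\mathcal O(1)$ rotations.

\paragraph*{Step 4: Lower bound}
Rescale so that $\mu=1$, and fix $\phi\in(0,1)$. In the construction of Appendix~\ref{app:lower}, take $\alpha_i=\alpha\min\{1,M\rho_i\}$. On $\mathcal G$, the third derivative of a term of level $i$ has norm at most $2C_0\alpha_i/\rho_i\le M$. At most one level contributes at each point of each sub-layer, and the perturbation of the Hessian is block diagonal. Thus every $\nabla^2F_k$ is $M$-Lipschitz.

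The radii now satisfy $\rho_{i+1}\ge c\rho_i^2$ for a constant $c>0$, so $\rho_i\ge\exp(-\mathcal O(2^i))$. Consider a scheme that uses at most $\Rot$ rotations. We may assume $\Rot\le\log_2\ln T$. Put $m=\lfloor\Rot/(1-\phi)\rfloor$. Since $p\ge3\ln T$, the dimension condition of Theorem~\ref{thm:lower}(a) holds. By \eqref{eq:general}, some instance has $D^T\ge\exp(-\mathcal O(2^m))$. An error of $\mathcal O(1/T)$ therefore forces
\[
\Rot\ge(1-\phi)m\ge(1-\phi)\log_2\ln T-\mathcal O(1).
\]
Since $\phi$ is arbitrary, the theorem follows. \hfill$\blacksquare$

\end{document}
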